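\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}

\begin{document}
\title{Sharp Gaussian bounds for the copula and joint tail\\ of a log-concave distribution with two-sided curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fung and Seneta (2016, 2022) found the joint tail of the bivariate skew normal copula by explicit calculation. We show that bounds on curvature alone confine a whole bivariate copula. Let $Z\in\R^n$ have density $e^{-V}$, where $m\Sigma^{-1}\preceq\nabla^2V\preceq M\Sigma^{-1}$ and $0<m\le M<\infty$. Then the copula of any two linearly independent linear functions of $Z$ lies, on the whole unit square, between two Gaussian copulas. On Fisher's $z$-scale their correlations differ from the correlation under $N(0,\Sigma)$ by $\pm\frac12\log(M/m)$, and both bounds are attained. Tail independence follows, with rates that are best possible for the class in exponent, slowly varying factor and constant. A directional version explains both exponents of the equi-skew normal. For $\Sigma=I$ and two blocks of coordinates, the bounds persist when one of the two half-spaces is replaced by an arbitrary event, and, for selection normal laws, when both are. For $\Sigma=I$ and arbitrary events in $d$ blocks we find the sharp exponents.
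\end{abstract}

\section{Introduction}

Let $(Z_1,Z_2)$ have continuous marginal distribution functions $F_1,F_2$ and copula $C$. The tendency of the two components to be small together is measured by
\[
\lambda_L(u)=P\bigl(Z_1\le F_1^{-1}(u)\mid Z_2\le F_2^{-1}(u)\bigr)=C(u,u)/u .
\]
The pair is lower tail independent if $\lambda_L(u)\to0$ as $u\to0^+$. If $C(u,u)\sim u^{\kappa}\mathcal L(u)$ with $\mathcal L$ slowly varying, then $\kappa$ is the tail order. The Gaussian copula $C_r$ with correlation $r\in(-1,1)$ is tail independent (Sibuya, 1960). More precisely (Ledford and Tawn, 1996),
\begin{equation}\label{gauss}
\frac{C_r(u,u)}{u}\sim\Lambda_\theta(u):=\frac{2}{(1+\theta)\sqrt\theta}\,u^{\theta}(-4\pi\log u)^{(\theta-1)/2},\qquad \theta=\frac{1-r}{1+r}.
\end{equation}

The bivariate skew normal law $SN_2(\boldsymbol\alpha,R)$ of Azzalini and Dalla Valle (1996) has density $2\phi_2(z,R)\Phi(\boldsymbol\alpha^\top z)$, where $R$ is a correlation matrix with off-diagonal entry $\rho\in(-1,1)$. Fung and Seneta (2016) proved the following.

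\begin{thmx}\label{thmA}
Let $Z\sim SN_2(\boldsymbol\alpha,R)$ with $\alpha_1=\alpha_2=\alpha$, and put $\beta^2=(1-\rho)(1+2\alpha^2(1+\rho))/(1+\rho)$. There are explicit positive constants $c_1,c_2$ for which, as $u\to0^+$,
\[
\lambda_L(u)\sim
\begin{cases}
c_1\,u^{\beta^2}(-\log u)^{\beta^2-1/2}, & \alpha>0,\\
c_2\,u^{(1-\rho)/(1+\rho)}(-\log u)^{-\rho/(1+\rho)}, & \alpha<0 .
\end{cases}
\]
\end{thmx}

Beranger, Padoan and Sisson (2017) considered unequal skewness under restrictions on the parameters. Fung and Seneta (2022) treated the general case, where the answer has nine branches. Their calculation needs the exact density and refined expansions of the marginal quantiles. It leaves open what feature of the distribution keeps the tails independent, and how far a departure from normality can alter the rate.

Theorem \ref{thmA} contains a clue. If the skew normal density is written $e^{-V}$, then
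\[
\nabla^2V(z)=R^{-1}+\psi(\boldsymbol\alpha^\top z)\,\boldsymbol\alpha\boldsymbol\alpha^\top,\qquad \psi=-(\log\Phi)''\in(0,1),
\]
with $\psi(-\infty)=1$ and $\psi(\infty)=0$. In the equi-skew case the curvature of $V$ is $1/(1+\rho)+2\alpha^2\psi$ along the diagonal and $1/(1-\rho)$ across it. In both parts of Theorem \ref{thmA}, the exponent of $u$ is the limit in the lower tail of the ratio of these two curvatures.

We therefore keep only the curvature. Write $P\preceq\nabla^2V\preceq P'$ when $V$ is finite and both $V-\frac12z^\top Pz$ and $\frac12z^\top P'z-V$ are convex. Such a $V$ has a Lipschitz gradient. Suppose that $Z\in\R^n$ has density $e^{-V}$ with
\begin{equation}\label{class}
m\Sigma^{-1}\preceq\nabla^2V\preceq M\Sigma^{-1},\qquad 0<m\le M<\infty,\qquad k=M/m,
\end{equation}
where $\Sigma$ is positive definite. Examples include all non-singular skew normal and unified skew normal laws, and the posteriors of probit and logistic regression under normal priors. For linearly independent $a,b\in\R^n$, let $r_0$ be the correlation of $a^\top z$ and $b^\top z$ under $N(0,\Sigma)$, and define $r_\pm$ by
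\begin{equation}\label{rpm}
\artanh r_\pm=\artanh r_0\pm\tfrac12\log k .
\end{equation}
Our main result, Theorem \ref{main}, is that the copula of $(a^\top Z,b^\top Z)$ satisfies
\[
C_{r_-}(u_1,u_2)\le C(u_1,u_2)\le C_{r_+}(u_1,u_2)\qquad\text{for all }u_1,u_2\in[0,1].
\]
No symmetry is assumed, and $k$ may be arbitrarily large.

The analogue for Pearson's correlation is classical. The Cram\'er--Rao inequality and that of Brascamp and Lieb (1976) give $\Sigma/M\preceq\Cov Z\preceq\Sigma/m$, and the generalized Wielandt inequality (see Lin and Sinnamon, 2012) then places the correlation in $[r_-,r_+]$. This says nothing about tails. One can also compare the joint and marginal tails separately with normal ones, for instance by the contraction theorem of Caffarelli (2000). That gives only $\kappa\ge2/(k(1+r_0))$, which is vacuous once $k\ge2/(1+r_0)$.

The closest earlier result known to us is the entropy inequality of Ascolani, Lavenant and Zanella (2024) for the Gibbs sampler. It is stated with a coordinatewise condition number. Expressed in terms of $k$ alone, for $\Sigma=I$ and $r_0=0$, it yields $\kappa\ge2k/(2k-1)$, whereas the sharp bound is $\kappa\ge1+1/k$. Entropy inequalities of this type bound $C$ by products of powers, so they cannot recover the slowly varying factor or the Gaussian copula itself.

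Our proof looks at a density that violates the bound by as much as possible, and shows that it must respond to translations exactly as the extremal normal density does. Three ingredients have precedents in the Gaussian setting. The Hessian of $C_r$ is used by Mossel and Neeman (2015). Second variations under translation appear in Barchiesi, Brancolini and Julin (2017) and Heilman and Tarter (2021). The pairing of exponential tilts with Gaussian factors comes from the stochastic localization of Eldan (2013).

Sections \ref{s:eval} and \ref{s:lem} prepare the proof, and Section \ref{s:main} completes it and returns to the skew normal. Section \ref{s:events} treats more general events, with proofs in the appendices.

\section{Evaluation}\label{s:eval}

Replacing $b$ by $-b$ changes $r_0$ to $-r_0$, $r_\pm$ to $-r_\mp$, and $C(u_1,u_2)$ to $u_1-C(u_1,1-u_2)$. It is therefore enough to prove the upper bound.

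By a linear change of variable we take $\Sigma=I$. The projection of $Z$ on the plane spanned by $a$ and $b$ again satisfies (\ref{class}). The lower bound survives because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). The upper bound survives because integrals of log-convex functions are log-convex, by H\"older's inequality. So we take $n=2$, and let $\mathcal V$ be the set of $V$ on $\R^2$ with $mI\preceq\nabla^2V\preceq MI$. We write $\mu_V$ for the probability with density proportional to $e^{-V}$.

The class $\mathcal V$ is invariant under rigid motions. Hence, for $u_1,u_2\in(0,1)$, the two events defining $C(u_1,u_2)$ may be taken to be
\[
H_i=\{z:n_i^\top z>0\},\qquad n_1=(c,s)^\top,\quad n_2=(c,-s)^\top,
\]
where $c,s>0$, $c^2+s^2=1$ and $c^2-s^2=r_0$. The boundary line $L_i$ of $H_i$ is spanned by $\tau_i$, where
\[
\tau_1=(s,-c)^\top,\qquad\tau_2=(s,c)^\top,\qquad n_1^\top\tau_2=n_2^\top\tau_1=2sc .
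\]
In this notation (\ref{rpm}) reads
\begin{equation}\label{r}
r:=r_+=\frac{Mc^2-ms^2}{Mc^2+ms^2}.
\end{equation}

Suppose that the upper bound fails. Then it also fails for some $r'\in(r,1)$, which we choose so close to $r$ that $rr'\ge0$. Put $J=C_{r'}$ and
\[
\Psi(V)=\mu_V(H_1\cap H_2)-J\bigl(\mu_V(H_1),\mu_V(H_2)\bigr),
\]
so that $\sup_{\mathcal V}\Psi>0$.

\begin{Lemma}\label{l:max}
This supremum is attained.
\end{Lemma}

\begin{proof}
Take a maximizing sequence $V_j$, with minimum value $0$ at $z_j$. Then $\frac m2|z-z_j|^2\le V_j(z)\le\frac M2|z-z_j|^2$. If $z_j$ were unbounded, then along a subsequence $\mu_{V_j}(H_i)$ would tend to $0$ or $1$ for some $i$. The Fr\'echet bounds would give $\Psi(V_j)\to0$, which is impossible. So $z_j$ is bounded. By the Arzel\`a--Ascoli theorem a subsequence of $V_j$ converges locally uniformly to a member of $\mathcal V$, and $\Psi$ passes to the limit by dominated convergence.
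\end{proof}

Fix a maximizer $V$, normalized so that $f=e^{-V}$ is a density, and put $u_i=\mu_V(H_i)\in(0,1)$. Subscripts on $J$ denote partial derivatives at $u=(u_1,u_2)$. With $q_i=\Phi^{-1}(u_i)$ we have $J_1=\Phi\bigl((q_2-r'q_1)/\sqrt{1-r'^2}\bigr)$, and symmetrically for $J_2$. Thus $0<J_i<1$, and a further differentiation gives the Hessian form
\begin{equation}\label{hess}
J''[x,y]=J_{12}\bigl\{2xy-r'(\ell x^2+y^2/\ell)\bigr\},\qquad J_{12}>0,\quad \ell=\phi(q_2)/\phi(q_1).
\end{equation}
It has one positive and one negative eigenvalue. Define
\[
\Xi=1_{H_1}1_{H_2}-J_11_{H_1}-J_21_{H_2}-c_0,
\]
with the constant $c_0$ chosen so that $\int\Xi f=0$. For $\tilde V\in\mathcal V$, put $\tilde f=e^{-\tilde V}$ and $\tilde u_i=\mu_{\tilde V}(H_i)$. The inequality $\Psi(\tilde V)\le\Psi(V)$ is then the same as
\begin{equation}\label{basic}
\frac{\int\Xi\tilde f}{\int\tilde f}\le J(\tilde u)-J(u)-\nabla J(u)^\top(\tilde u-u)=\tfrac12J''[\tilde u-u]+o(|\tilde u-u|^2).
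\end{equation}

On crossing $L_i$ into $H_i$, the function $\Xi$ jumps by $\chi_i=1_{H_{3-i}}-J_i$. For $t\ne0$, $\chi_i(t\tau_i)$ has the sign of $t$. If $X$ is a $C^1$ vector field such that $X$ and its derivative have Gaussian decay, then
\begin{equation}\label{div}
-\int\Xi\,\operatorname{div}X=\sum_{i=1}^2\int_{L_i}\chi_i\,n_i^\top X .
\end{equation}

\section{Preliminary Lemmas}\label{s:lem}

We continue with the maximizer of Section \ref{s:eval}. Define three $2\times2$ matrices:
\[
Q=\int\Xi\,zz^\top f,\qquad \Gamma=\sum_in_i\int_{L_i}\chi_i\,z^\top f,\qquad D=\sum_in_i\int_{L_i}\chi_i\,(\nabla V)^\top f .
\]
Here $\Gamma=\sum_ig_in_i\tau_i^\top$, where $g_i=\int t\,\chi_i(t\tau_i)f(t\tau_i)\,dt>0$.

\begin{Lemma}\label{l:second}
We have $\int_{L_i}\chi_if=0$ for $i=1,2$, and $D$ is symmetric. The quadratic form
\[
\E(\xi,h)=\xi^\top Q\xi+2h^\top\Gamma\xi+h^\top Dh,\qquad \xi,h\in\R^2,
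\]
is not positive definite on any two-dimensional subspace of $\R^4$. Moreover, with $p_i=\int_{L_i}f$,
\begin{equation}\label{trans}
h^\top Dh\le J''[p_1n_1^\top h,\ p_2n_2^\top h].
\end{equation}
\end{Lemma}

\begin{proof}
Tilts and translations preserve $\mathcal V$, so we may take $\tilde f(z)=e^{\xi^\top z}f(z-h)$ in (\ref{basic}). Let $N(\xi,h)=\int\Xi\tilde f$. By (\ref{div}),
\[
\nabla_hN=\sum_in_i\int_{L_i}\chi_i\,e^{\xi^\top z}f(z-h)+\xi N .
\]
Hence $N$ is $C^2$. As $N(0)=0$, its Hessian form at $0$ is $\E$, and in particular $D$ is symmetric.

The right side of (\ref{basic}) is of second order, so $\nabla N(0)=0$. Since $n_1,n_2$ are linearly independent, $\int_{L_i}\chi_if=0$. The second order terms of (\ref{basic}) give $\E(\xi,h)\le J''[\dot u(\xi,h)]$, where $\dot u:\R^4\to\R^2$ is the derivative of $\tilde u$ at $0$. The form $J''$ has only one positive eigenvalue, which proves the assertion on subspaces. Taking $\xi=0$ gives (\ref{trans}).
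\end{proof}

\begin{Lemma}\label{l:first}
There is $\gamma>0$ such that $2sc\,g_1=2sc\,g_2=\gamma$ and $\Gamma=\gamma\diag(1,-1)$. Furthermore $mQ\succeq\Gamma$ and $MQ\succeq\Gamma$.
\end{Lemma}

\begin{proof}
For a matrix $B$, (\ref{div}) and $\int\Xi f=0$ show that
\[
\frac{d}{d\epsilon}\Big|_{\epsilon=0}\int\Xi(z)f(z-\epsilon Bz)\,dz=\sum_ig_i\,n_i^\top B\tau_i=\tr(B^\top\Gamma).
\]
Rotations in either sense preserve $\mathcal V$. By (\ref{basic}) this derivative therefore vanishes when $B$ is the anticlockwise rotation through a right angle. Then $B\tau_1=n_1$ and $B\tau_2=-n_2$, so $g_1=g_2$. The formula for $\Gamma$ follows by substitution.

Next let $e$ be a unit vector, let $\lambda\in\{m,M\}$, and put $T=I-\epsilon ee^\top$ with $0\le\epsilon<1$. Set
\[
\tilde V(z)=V(Tz)+\tfrac\lambda2\bigl(|z|^2-|Tz|^2\bigr).
\]
Its Hessian lies between $mT^2+\lambda(I-T^2)$ and $MT^2+\lambda(I-T^2)$. Since $T^2\preceq I$, we have $\tilde V\in\mathcal V$. Also $|z|^2-|Tz|^2=(2\epsilon-\epsilon^2)(e^\top z)^2$. The first order terms of (\ref{basic}) now give $e^\top\Gamma e-\lambda\,e^\top Qe\le0$.
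\end{proof}

The next lemma is the central step. The two preceding lemmas bound $D$ from above, the curvature of $V$ along the two lines bounds it from below, and the bounds coincide.

\begin{Lemma}\label{l:pin}
$D=\gamma\diag(m,-M)$.
\end{Lemma}

\begin{proof}
Let $e_1,e_2$ be the standard basis. By Lemma \ref{l:first}, $\E(e_1,0)=Q_{11}\ge\gamma/m>0$. By Lemma \ref{l:second}, $\E\le0$ at every vector that is $\E$-orthogonal to $(e_1,0)$. We use two such vectors.

The first is $(\xi,h)=(-\gamma e_1/Q_{11},\,e_1)$. It gives $D_{11}\le\gamma^2/Q_{11}\le m\gamma$.

The second is $\xi=e_2-(Q_{12}/Q_{11})e_1$, $h=-e_2/M$. Here $\xi^\top Q\xi\ge\xi^\top\Gamma\xi/M\ge-\gamma/M$, so
\[
0\ge\E(\xi,h)\ge-\frac\gamma M+\frac{2\gamma}M+\frac{D_{22}}{M^2}.
\]
Thus
\begin{equation}\label{upperD}
D_{11}\le m\gamma,\qquad D_{22}\le-M\gamma .
\end{equation}

For the opposite direction put $\eta=ms^2-Mc^2$. A symmetric matrix $S$ with $mI\preceq S\preceq MI$ satisfies $\tau_2^\top S\tau_1=s^2S_{11}-c^2S_{22}\ge\eta$. Therefore
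\[
\zeta(t)=\tau_2^\top\nabla V(t\tau_1)-\eta t
\]
is nondecreasing; if $V$ is not $C^2$, this follows by mollification. Since $\int_{L_1}\chi_1f=0$ and $\chi_1(t\tau_1)$ has the sign of $t$,
\[
\int\zeta(t)\,(\chi_1f)(t\tau_1)\,dt=\int\{\zeta(t)-\zeta(0)\}\,(\chi_1f)(t\tau_1)\,dt\ge0 .
\]
As $\tau_2^\top n_2=0$, we obtain
\[
\tau_2^\top D\tau_2=2sc\int_{L_1}\chi_1\,(\tau_2^\top\nabla V)f\ge2sc\,g_1\eta=\gamma\eta .
\]
In the same way $\tau_1^\top D\tau_1\ge\gamma\eta$. These two inequalities say that
\[
s^2D_{11}+c^2D_{22}\pm2sc\,D_{12}\ge\gamma(ms^2-Mc^2).
\]
They force equality in (\ref{upperD}), and $D_{12}=0$.
\end{proof}

\section{The Main Result and Two Applications}\label{s:main}

\begin{Theorem}\label{main}
Let $Z\in\R^n$ have a density satisfying (\ref{class}), and let $a,b\in\R^n$ be linearly independent. Then the copula $C$ of $(a^\top Z,b^\top Z)$ satisfies
\[
C_{r_-}(u_1,u_2)\le C(u_1,u_2)\le C_{r_+}(u_1,u_2),\qquad 0\le u_1,u_2\le1,
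\]
with $r_\pm$ given by (\ref{rpm}). Each bound is attained identically by a normal law satisfying (\ref{class}).
\end{Theorem}

\begin{proof}
Suppose that the upper bound fails, and use the notation of Sections \ref{s:eval} and \ref{s:lem}. Put $x=n_1^\top h$ and $y=n_2^\top h$, so that $h=((x+y)/2c,\ (x-y)/2s)^\top$. By Lemma \ref{l:pin} and (\ref{r}),
\[
h^\top Dh=\sigma\{2xy-r(x^2+y^2)\},\qquad\sigma=\frac{\gamma(Mc^2+ms^2)}{4s^2c^2}>0 .
\]
By (\ref{hess}), the right side of (\ref{trans}) is $\sigma'\{2xy-r'(\ell'x^2+y^2/\ell')\}$ for some $\sigma',\ell'>0$. So (\ref{trans}) says that
\[
\begin{pmatrix}\sigma r-\sigma'r'\ell'&\sigma'-\sigma\\ \sigma'-\sigma&\sigma r-\sigma'r'/\ell'\end{pmatrix}\succeq0 .
\]
One of $r'\ell'$ and $r'/\ell'$ is at least $r'$, so $\sigma r-\sigma'r'\ge0$. Since $rr'\ge0$ and $\ell'+1/\ell'\ge2$, the product of the diagonal entries is at most $(\sigma r-\sigma'r')^2$. Consequently
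\[
|\sigma-\sigma'|\le\sigma r-\sigma'r'<r(\sigma-\sigma')\le|\sigma-\sigma'|,
\]
a contradiction. This proves the upper bound, and hence the lower one.

For attainment take $\Sigma=I$. The normal law with variance $1/m$ along $a/|a|+b/|b|$, and $1/M$ on the orthogonal complement, gives the correlation (\ref{r}). Exchanging the two variances gives $r_-$.
\end{proof}

The first application is to the joint tail. It follows at once from Theorem \ref{main} and (\ref{gauss}).

\begin{Corollary}\label{c:tail}
Under the conditions of Theorem \ref{main}, put $\theta_0=(1-r_0)/(1+r_0)$. Then, as $u\to0^+$,
\[
(1+o(1))\,\Lambda_{k\theta_0}(u)\le\lambda_L(u)\le(1+o(1))\,\Lambda_{\theta_0/k}(u),
\]
where the $o(1)$ terms depend only on $u$, $k$ and $r_0$. Both bounds are attained. In particular the pair is tail independent, and its tail order, if it exists, lies in $[1+\theta_0/k,\ 1+k\theta_0]$.
\end{Corollary}

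The same holds in the upper tail, since $-Z$ also satisfies (\ref{class}). For the second application we need a directional form of Theorem \ref{main}. It uses a lower curvature bound only along the diagonal and an upper bound only across it.

\begin{Theorem}\label{direct}
Let $(Z_1,Z_2)$ have density $e^{-V}$, with $V$ finite, and write $z_\pm=(z_1\pm z_2)/\sqrt2$. Let $m$ and $M$ be positive numbers, in either order. Suppose that $V-\frac m2z_+^2$ is convex on $\R^2$, and that $\frac M2z_-^2-V$ is convex in $z_-$ for each fixed $z_+$. Then $C\le C_r$ on $[0,1]^2$, where $r=(M-m)/(M+m)$.
\end{Theorem}

\begin{proof}
Let $\delta>0$ and $\epsilon=mM\delta$. Multiply the density by $e^{-\epsilon z_-^2/2}$, normalize, and add an independent $N(0,\delta)$ variable to $Z_+$. Call the new density $e^{-V_\delta}$, and put $k=1+1/(m\delta)$ and $m_\delta=m/(1+m\delta)$. In the coordinates $(z_+,z_-)$,
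\[
\diag(m_\delta,\epsilon)\preceq\nabla^2V_\delta\preceq\diag(1/\delta,M+\epsilon)=k\diag(m_\delta,\epsilon).
\]
The lower bound follows from Pr\'ekopa's theorem, since $mt^2+(z_+-t)^2/\delta-m_\delta z_+^2$ is convex in $(t,z_+)$. The upper bound holds because $\exp\{z_+^2/(2\delta)+(M+\epsilon)z_-^2/2-V_\delta\}$ is proportional to
\[
\int\exp\bigl\{z_+t/\delta-t^2/(2\delta)+Mz_-^2/2-V(t,z_-)\bigr\}\,dt,
\]
an integral of log-convex functions of $(z_+,z_-)$.

Here $(1+r_0)/(1-r_0)=\epsilon/m_\delta$, so Theorem \ref{main} applies with $(1+r_+)/(1-r_+)=(M+\epsilon)/m_\delta$. As $\delta\to0$ this tends to $M/m$. The laws converge weakly to that of $(Z_1,Z_2)$, so their copulas converge to $C$.
\end{proof}

Let $(Z^0,U)$ be jointly normal and non-singular, and put $\Sigma_+=\Cov Z^0$ and $\Sigma_-=\Cov(Z^0\mid U)$. Weight the joint law by $\omega(U)$, where $\omega\ge0$ is log-concave and $E\omega(U)=1$. We call the resulting law of $Z^0$ \emph{selection normal}; compare Arellano-Valle, Branco and Genton (2006). Conditioning $U$ to lie in a convex set is an example, and orthants give the unified skew normal family. The law $SN_2(\boldsymbol\alpha,R)$ has $\Sigma_+=R$ and $\Sigma_-=(R^{-1}+\boldsymbol\alpha\boldsymbol\alpha^\top)^{-1}$.

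A selection normal density is a normal density with covariance $\Sigma_+$ times a log-concave function. It is also a mixture of normal densities with covariance $\Sigma_-$. Therefore
\begin{equation}\label{sel}
\Sigma_+^{-1}\preceq\nabla^2V\preceq\Sigma_-^{-1}.
\end{equation}

\begin{Corollary}\label{c:sel}
Let $(Z_1,Z_2)$ be selection normal. For $w\in\R^2$ with $w_1w_2\ne0$, put
\[
K=K(w)=\frac{(w^\top\Sigma_+w)(w^\top\Sigma_-w)}{4w_1^2w_2^2\det\Sigma_-}.
\]
Then $C\le C_{(K-1)/(K+1)}$ if $w_1w_2>0$, and $C\ge C_{(1-K)/(1+K)}$ if $w_1w_2<0$. These bounds do not depend on $\omega$ or on the dimension of $U$.
\end{Corollary}

\begin{proof}
By (\ref{sel}) and the Cauchy--Schwarz inequality, $(w_1Z_1,w_2Z_2)$ satisfies the conditions of Theorem \ref{direct} with $m=2/(w^\top\Sigma_+w)$ and $M=w^\top\Sigma_-w/(2w_1^2w_2^2\det\Sigma_-)$. Their ratio $M/m$ is $K$. If $w_1w_2<0$, reflect one coordinate as in Section \ref{s:eval}.
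\end{proof}

We can now compare with Theorem \ref{thmA}. In the equi-skew case $K(1,1)=(1+\rho)/(1-\rho)$ and $K(1,-1)=\beta^2$. So for every $\alpha$ and $\rho$,
\[
C_{(1-\beta^2)/(1+\beta^2)}\le C\le C_\rho\qquad\text{on }[0,1]^2 .
\]
By (\ref{gauss}), the exponents of the two bounding copulas are $\beta^2$ and $(1-\rho)/(1+\rho)$. The two cases of Theorem \ref{thmA} are thus the two extremes that the curvature permits.

\section{General events. Theorems \ref{events} and \ref{blocks}}\label{s:events}

When $\Sigma=I$ and the events depend on separate blocks of coordinates, they need not be half-spaces.

\begin{Theorem}\label{events}
Let $Z=(X,Y)\in\R^{n_1}\times\R^{n_2}$ satisfy (\ref{class}) with $\Sigma=I$, and put $r=(k-1)/(k+1)$. Let $A\subset\R^{n_1}$ and $B\subset\R^{n_2}$ be Borel sets, with $u_1=P(X\in A)$ and $u_2=P(Y\in B)$. Then
\[
C_{-r}(u_1,u_2)\le P(X\in A,\,Y\in B)\le C_r(u_1,u_2)
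\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $B$ is a half-space;
\item[(b)] $Z$ is selection normal, with $M^{-1}I\preceq\Sigma_-$ and $\Sigma_+\preceq m^{-1}I$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{a:events}. By part (a), no rule based on the other coordinates predicts an extreme value of one coordinate better than is possible in a normal pair with correlation $r$. Part (b) contains the noise stability theorem of Borell (1985), which is the case of standard normal vectors $X,Y$ with $\Cov(X,Y)=rI$.

We have not proved the inequality of Theorem \ref{events} for two arbitrary sets under (\ref{class}) alone, nor an exact copula bound for three or more components. For those settings the next theorem gives the sharp exponents when the events have equal probabilities. Its proof is in Appendix \ref{a:blocks}.

\begin{Theorem}\label{blocks}
Let $Z$ satisfy (\ref{class}) with $\Sigma=I$, and divide its coordinates into $d\ge2$ blocks $Z_1,\dots,Z_d$. For Borel sets $A_i$, let $\bar u$ be the geometric mean of the probabilities $P(Z_i\in A_i)$. Then
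\[
\bar u^{\,1+(d-1)k}\le P(Z_1\in A_1,\dots,Z_d\in A_d)\le\bar u^{\,1+(d-1)/k}.
\]
Neither exponent can be improved, for any $d$ and $k$.
\end{Theorem}

\appendix

\section{Proof of Theorem \ref{events}}\label{a:events}

The lower bound is the upper bound for the complement of $A$. If $k=1$, then $X$ and $Y$ are independent. So we assume $0<r<1$ and prove the upper bound. By (\ref{hess}), $C_r$ is concave in each argument separately.

\subsection{Reduction to segments}

We use the following lemma of Lov\'asz and Simonovits (1993, Lemma 2.5).

\begin{thmx}\label{thmB}
Let $h_1,h_2$ be lower semicontinuous integrable functions on $\R^n$ with positive integrals. Then there are points $z_0,z_1$ and an affine function $l:[0,1]\to[0,\infty)$ such that
\[
\int_0^1l(t)^{n-1}h_j((1-t)z_0+tz_1)\,dt>0,\qquad j=1,2 .
\]
\end{thmx}

Call a pair of $[0,1]$-valued functions $\varphi_1,\varphi_2$ a \emph{violation} under a given law if $E\varphi_1\varphi_2>C_r(E\varphi_1,E\varphi_2)$. In a violation neither function is almost surely constant, since $C_r(u_1,u_2)\ge u_1u_2$.

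A violation can be expressed by two linear inequalities. Choose $a'\in(E\varphi_1,1)$ with $E\varphi_1\varphi_2>C_r(a',E\varphi_2)$, and let $b_0+b_1t$ be the tangent to the concave function $C_r(a',t)$ at $t=E\varphi_2$. Then
\begin{equation}\label{two}
E(a'-\varphi_1)>0,\qquad E(\varphi_1\varphi_2-b_0-b_1\varphi_2)>0 .
\end{equation}
Conversely, under any law satisfying (\ref{two}),
\[
E\varphi_1\varphi_2>b_0+b_1E\varphi_2\ge C_r(a',E\varphi_2)\ge C_r(E\varphi_1,E\varphi_2).
\]
So, if the functions and the density are continuous, Theorem \ref{thmB} transfers a violation to a segment, on which the density acquires a log-concave factor.

\subsection{Proof of part (b)}

Scale so that $M=1$. Regress $Z^0$ on $U$, and split a standard normal vector off the residual. After a translation this gives
\[
X=P_1T+N_1,\qquad Y=P_2T+N_2 .
\]
Here $T,N_1,N_2$ are independent, the $N_i$ are standard normal, and $T$ has a standard normal density times a log-concave factor. The matrix $P$ obtained by stacking $P_1$ and $P_2$ satisfies $PP^\top=\Sigma_+-I\preceq(k-1)I$. By approximation we may take the log-concave factor to be continuous.

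Put $\varphi_1(t)=P(P_1t+N_1\in A)$ and $\varphi_2(t)=P(P_2t+N_2\in B)$. If (b) fails, these functions form a violation under the law of $T$, and hence on a segment. On the segment $T=t_0+Se$, where $|e|=1$ and $S$ has a standard normal density times a log-concave factor. By Caffarelli (2000), $S$ is distributed as a 1-Lipschitz function of a standard normal variable $G$.

By the Neyman--Pearson lemma, $x\mapsto\Phi^{-1}(P(x+N_1\in A))$ is 1-Lipschitz, and likewise for $B$. Thus $\varphi_i(T)=\Phi(\psi_i(G))$, where $\psi_i$ is $l_i$-Lipschitz, $l_i=|P_ie|$ and $l_1^2+l_2^2\le k-1$.

Replace each $\psi_i$ by the nondecreasing function of $G$ with the same law. This does not decrease $E\varphi_1\varphi_2$, and it preserves the Lipschitz bounds by the Gaussian isoperimetric inequality on the line. Next choose $t_i$ with $E\Phi(t_i+l_iG)=E\varphi_i$. The function $\Phi(t_i+l_ix)-\Phi(\psi_i(x))$ has mean zero, and is nonpositive to the left of some point and nonnegative to its right. It therefore has nonnegative covariance with every bounded nondecreasing function. Replacing the two factors in turn,
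\[
E\varphi_1\varphi_2\le E\bigl[\Phi(t_1+l_1G)\Phi(t_2+l_2G)\bigr]=C_{r^*}(E\varphi_1,E\varphi_2),
\]
where
\[
r^*=\frac{l_1l_2}{\sqrt{(1+l_1^2)(1+l_2^2)}}\le\frac{l_1l_2}{1+l_1l_2}\le\frac{k-1}{k+1}=r .
\]
Gaussian copulas increase with their correlation, so there is no violation. \qed

\subsection{A covariance bound}

For part (a), scale so that $m=1-r$ and $M=1+r$, and put $\nu=1-r^2$. For $L>0$, let $\mathcal W_L$ be the set of functions
\[
V(x,y)=\tfrac12(x^2+y^2)+W(x,y)+F(x)+G(y)
\]
on $\R^2$ with $-rI\preceq\nabla^2W\preceq rI$ and $0\le F'',G''\le L$. These bounds are again understood in the sense of convexity.

\begin{Lemma}\label{l:cov}
If $(X,Y)\sim\mu_V$ with $V\in\mathcal W_L$, and $f_X$ is the density of $X$, then for every $x$,
\[
|\Cov(1_{X>x},Y)|\le(r/\nu)f_X(x).
\]
\end{Lemma}

\begin{proof}
By mollification we may assume that $W,F,G$ are smooth. Put $V_X=-\log f_X$ and $\bar y(x)=E(Y\mid X=x)$. Fix $x$, and until (\ref{slope}) take all expectations under the conditional density $p(y)$ of $Y$ given $X=x$. Define
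\[
b(y)=\frac1{p(y)}\int_{-\infty}^y(V_x-EV_x)\,p=-\frac{\Cov(1_{Y>y},V_x)}{\Cov(1_{Y>y},V_y)} .
\]
The functions $\frac r{1-r}V_y\pm V_x$ are nondecreasing in $y$, so $|b|\le r/(1-r)$. Also $b'=V_yb+V_x-EV_x$, whence $b''-V_yb'=V_{xy}+V_{yy}b$. All these functions have polynomial growth, and integration by parts gives
\begin{align*}
&Eb=-\Cov(Y,V_x)=\bar y',\\
&E(V_{xx}+V_{xy}b)=EV_{xx}-\Var V_x=V_X'',\\
&E\{b(V_{xy}+V_{yy}b)\}=-E\,b'^2\le0 .
\end{align*}
Let $S=I+\nabla^2W$, $v=(1,b)^\top$ and $q=V_X''-F''$. Then $E(Sv)_1=q$, and $E\,v^\top Sv\le q$ because $G''\ge0$. The inequality $|Sv-v|\le r|v|$ reads $|Sv|^2\le2v^\top Sv-\nu|v|^2$. Taking expectations and using Jensen's inequality,
\[
q^2\le2q-\nu(1+\bar y'^2).
\]
Hence $q>0$ and $\nu^2\bar y'^2\le\nu(2q-q^2-\nu)=r^2q^2-(q-\nu)^2$. Therefore
\begin{equation}\label{slope}
|\bar y'|\le(r/\nu)\,q\le(r/\nu)V_X'' .
\end{equation}
So $(r/\nu)V_X'\pm\bar y$ are nondecreasing, and have nonnegative covariance with $1_{X>x}$. Since $\Cov(1_{X>x},V_X'(X))=f_X(x)$, the lemma follows.
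\end{proof}

\subsection{Proof of part (a)}

\emph{Reduction to the plane.} Suppose that (a) fails. By approximation there is a violation $\varphi_1(X),\varphi_2(Y)$ in which both functions are continuous and $\varphi_2$ is a monotone function of a linear form. Apply Theorem \ref{thmB} to (\ref{two}), first in $x$ and then in $y$. This gives a violation on a product of two segments, neither of which is a point.

Parametrize the segments by arc length, in such a way that $\varphi_2$ is nondecreasing. The potential is now $\frac12(x^2+y^2)+W+F(x)+G(y)$, with $W$ as in $\mathcal W_L$ and with $F,G$ convex and infinite outside intervals. Replace $F$ by $\inf_t\{F(t)+L(x-t)^2/2\}$, and $G$ likewise. For large $L$ the violation persists, and the potential lies in $\mathcal W_L$.

Write $\varphi_i=\int_0^11_{\varphi_i>t}\,dt$. Since $C_r$ is separately concave, some pair of these indicators is a violation. By a further approximation, there are $r'\in(r,1)$ and an integer $j$ such that, with $J=C_{r'}$,
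\[
\mu_V(A\times B)-J\bigl(\mu_V(A\times\R),\mu_V(\R\times B)\bigr)
\]
is positive for some $V\in\mathcal W_L$, some union $A$ of at most $j$ intervals, and some $B=(y_0,\infty)$.

Maximize this expression over all such $V,A,B$. The maximum exists. Indeed, we may translate the minimum of $V$ to the origin and take $W,F,G$ to vanish there to first order. These functions then range over a compact set, and the endpoints range over $[-\infty,\infty]$.

At the maximum both marginal probabilities lie in $(0,1)$. After a change on a null set, $A$ has a nonempty finite set of boundary points $x_i$, each of which can be moved freely. Let $f$ be the density of $Z=(X,Y)^\top$. Define $\Xi$ and $Q$ as before, with $A\times\R$ and $\R\times B$ in place of $H_1$ and $H_2$, and put $\chi=1_B-J_1$. Inequality (\ref{basic}) remains valid when $A$ is also varied, provided the constants $J_1,J_2,c_0$ in $\Xi$ are held fixed.

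\emph{First variations.} Moving $x_i$ gives $\int\chi(y)f(x_i,y)\,dy=0$ for each $i$.

For $t\in\R$ and $\epsilon>0$, add $\frac\epsilon2(t^2x^2-2rtxy+y^2)$ to $V$. With $\Delta=\diag(1+\epsilon t^2,1+\epsilon)$, the Hessian of $W-\epsilon rtxy$ lies between $-r\Delta$ and $r\Delta$. So the new potential belongs to $\mathcal W_L$ in the coordinates $\Delta^{1/2}z$, and the sets keep their form. Hence
\begin{equation}\label{Qt}
t^2Q_{11}-2rtQ_{12}+Q_{22}\ge0\qquad\text{for all }t .
\end{equation}
Similarly, adding $\epsilon\psi(x)$ and rescaling $x$ by $\sqrt{1+\epsilon}$ gives
\begin{equation}\label{psi}
E[\Xi\,\psi(X)]\ge0\qquad\text{whenever }1\le\psi''\le1+L .
\end{equation}

\emph{Second variation.} Tilt $f$ by $e^{\xi^\top z}$ and move every $x_i$ outwards from $A$ by the signed distance $h$. Put
\[
p=\sum_if_X(x_i),\quad v=\Cov(1_A(X),Z),\quad w=\Cov(1_B(Y),Z),\quad g=\sum_i\int y\,\chi(y)f(x_i,y)\,dy .
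\]
As in Lemma \ref{l:second},
\begin{equation}\label{sv}
\xi^\top Q\xi+2g\,h\xi_2+D_0h^2\le J''[ph+v^\top\xi,\ w^\top\xi].
\end{equation}
The term in $h\xi_1$ vanishes because $\int\chi f(x_i,\cdot)=0$. The coefficient $D_0$ is $\sum_i\pm\int\chi\,(V_xf)(x_i,y)\,dy$, with the plus sign at left endpoints of $A$. The functions $ry\pm V_x(x_i,y)$ are nondecreasing in $y$, and $\chi$ has the sign of $y-y_0$. So, as in Lemma \ref{l:pin}, $D_0\ge-rg$. Lemma \ref{l:cov} gives $|v_2|\le rp/\nu$.

We claim that $v_1\ne0$. Otherwise (\ref{sv}) gives $Q_{11}\le J_{22}w_1^2\le0$. Take $\psi=(1+L/2)x^2/2\pm\psi_0$ in (\ref{psi}), with $\psi_0$ smooth and compactly supported and $|\psi_0''|\le L/2$. This shows that $E(\Xi\mid X)=0$, that is,
\[
(1_A(x)-J_2)\,P(Y\in B\mid X=x)=J_11_A(x)+c_0\quad\text{for almost all }x .
\]
The continuous function $P(Y\in B\mid X=x)$ then takes at most two values, so it is constant. The two events are independent, contrary to the positivity of the maximum.

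Now put $t=(p+rv_2)/v_1$. Let $G_0,G_1,G_2$ be jointly normal with mean $0$ and variance $1$, with $EG_1G_2=-r$ and $G_0$ independent of $(G_1,G_2)$. In (\ref{sv}) take
\[
\xi=(tG_1,G_2)^\top,\qquad h=G_0-G_1,
\]
and average. By (\ref{Qt}), the left side has mean at least $2rg+2D_0\ge0$.

On the right side, (\ref{hess}) can be written $J''[x,y]=\sigma\{(1-r'^2)x^2-(x-\tau y)^2\}$ with $\sigma,\tau>0$. Here
\[
x=ph+v^\top\xi=pG_0+v_2(rG_1+G_2),\qquad Ex^2=p^2+\nu v_2^2\le p^2/\nu .
\]
Also $y=w^\top\xi$ does not involve $G_0$, so $E(x-\tau y)^2\ge p^2$. The right side therefore has mean at most
\[
\sigma p^2\Bigl(\frac{1-r'^2}{1-r^2}-1\Bigr)<0 .
\]
This contradiction completes the proof. \qed

\section{Proof of Theorem \ref{blocks}}\label{a:blocks}

The use of triangular transport maps follows Ascolani, Lavenant and Zanella (2024). The sharp exponents come from the choice of interpolating maps.

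Let $\mu$ be the law of $Z$. For a random point $\zeta$ with finitely many values, (\ref{class}) gives
\begin{equation}\label{jensen}
\tfrac m2E|\zeta-E\zeta|^2\le EV(\zeta)-V(E\zeta)\le\tfrac M2E|\zeta-E\zeta|^2 .
\end{equation}
Call a Borel map $T:\R^n\to\R^n$ triangular if its $j$th coordinate depends only on the first $j$ variables and is, in the $j$th, a $C^1$ bijection of $\R$ with positive derivative. Let $\Delta_T$ be the product of these derivatives, and put $\mathcal R_T=V\circ T-V-\log\Delta_T$. Successive changes of variable give, for bounded Borel $\varphi$,
\begin{equation}\label{cov}
\int e^{\varphi\circ T-\mathcal R_T}\,d\mu=\int e^\varphi\,d\mu .
\end{equation}
Convex combinations of triangular maps, with weights that may depend on the coordinate, are triangular. For bounded continuous $\varphi$, the Knothe--Rosenblatt map from $\mu$ to the law proportional to $e^\varphi\mu$ is triangular and satisfies
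\begin{equation}\label{KR}
\mathcal R_T=\varphi\circ T-\log\int e^\varphi\,d\mu .
\end{equation}

Let $\varphi_i$ be a bounded continuous function of the $i$th block, and let $\bar\varphi=d^{-1}\sum_i\varphi_i$. Put $a=1/(1+(d-1)/k)$ and $b=1/(1+(d-1)k)$, so that $b\le1/d\le a<1$. We shall prove
\begin{equation}\label{func}
\Bigl(\int e^{\bar\varphi/a}d\mu\Bigr)^a\le\prod_{i=1}^d\Bigl(\int e^{\varphi_i}d\mu\Bigr)^{1/d}\le\Bigl(\int e^{\bar\varphi/b}d\mu\Bigr)^b .
\end{equation}
The inequalities of the theorem follow on letting $e^{\varphi_i}\to1_{A_i}$ boundedly and almost everywhere.

\emph{The left inequality.} Let $T$ satisfy (\ref{KR}) with $\varphi=\bar\varphi/a$, and put $t=(da-1)/(d-1)\in[0,1)$. Let $T_i(z)$ agree with $T(z)$ in block $i$ and with $tT(z)+(1-t)z$ in the other blocks. The $d$ points $T_i(z)$ have mean $w=aT(z)+(1-a)z$, and their mean square distance from $w$ is $(1-a)^2|T(z)-z|^2/(d-1)$. Since $M(1-a)=m(d-1)a$, two applications of (\ref{jensen}) give
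\[
\frac1d\sum_iV(T_i(z))\le V(w)+\tfrac m2a(1-a)|T(z)-z|^2\le aV(T(z))+(1-a)V(z).
\]
Concavity of the logarithm gives $d^{-1}\sum_i\log\Delta_{T_i}\ge a\log\Delta_T$. Hence $d^{-1}\sum_i\mathcal R_{T_i}\le a\mathcal R_T$. As $\varphi_i\circ T_i=\varphi_i\circ T$, (\ref{KR}) yields
\[
a\log\int e^{\bar\varphi/a}d\mu\le\frac1d\sum_i(\varphi_i\circ T_i-\mathcal R_{T_i}).
\]
Exponentiate, integrate, and apply H\"older's inequality and (\ref{cov}).

\emph{The right inequality.} Now let $T_i$ satisfy (\ref{KR}) with $\varphi=\varphi_i$, and put $w=d^{-1}\sum_iT_i$. Let $T$ agree with $T_i$ in block $i$, for each $i$, and define $T'$ by $w=bT+(1-b)T'$. Since $b\le1/d$, each block of $T'$ is a convex combination of the corresponding blocks of the $T_i$. So $T$ and $T'$ are triangular, and
\[
b\log\Delta_T+(1-b)\log\Delta_{T'}\ge\frac1d\sum_i\log\Delta_{T_i}.
\]
The vectors $T_i-w$ sum to zero. The Cauchy--Schwarz inequality, applied in each block, therefore gives $|T-w|^2\le\frac{d-1}d\sum_i|T_i-w|^2$. Since $Mb/(1-b)=m/(d-1)$, (\ref{jensen}) gives
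\[
bV(T)+(1-b)V(T')\le V(w)+\frac{m|T-w|^2}{2(d-1)}\le\frac1d\sum_iV(T_i).
\]
Hence $b\mathcal R_T+(1-b)\mathcal R_{T'}\le d^{-1}\sum_i\mathcal R_{T_i}$. By (\ref{KR}),
\[
\prod_i\Bigl(\int e^{\varphi_i}d\mu\Bigr)^{1/d}\le\bigl(e^{\bar\varphi\circ T/b-\mathcal R_T}\bigr)^b\bigl(e^{-\mathcal R_{T'}}\bigr)^{1-b}.
\]
Integration, H\"older's inequality and (\ref{cov}) complete the proof of (\ref{func}).

\emph{Sharpness.} Let $Z\in\R^d$ be centred normal, with variance $1/m$ along $(1,\dots,1)$ and $1/M$ on the orthogonal complement. Each coordinate has variance $\sigma^2=\{1/m+(d-1)/M\}/d$. By symmetry and convexity, the minimum of $V$ over $[x,\infty)^d$ is at the corner when $x>0$. So, as $x\to\infty$,
\[
\frac{\log P(Z_1>x,\dots,Z_d>x)}{\log P(Z_1>x)}\to md\sigma^2=1+\frac{d-1}k .
\]
Exchanging the two variances gives the limit $1+(d-1)k$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
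\item Arellano-Valle, R.B., Branco, M.D. and Genton, M.G. (2006). A unified view on skewed distributions arising from selections. \emph{Canad. J. Statist.} 34, 581--601.
\item Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\item Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} 83, 715--726.
\item Barchiesi, M., Brancolini, A. and Julin, V. (2017). Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. \emph{Ann. Probab.} 45, 668--697.
\item Beranger, B., Padoan, S.A. and Sisson, S.A. (2017). Models for extremal dependence derived from skew-symmetric families. \emph{Scand. J. Statist.} 44, 21--45.
\item Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1--13.
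\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.
\item Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 547--563.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\item Fung, T. and Seneta, E. (2016). Tail asymptotics for the bivariate skew normal. \emph{J. Multivariate Anal.} 144, 129--138.
\item Fung, T. and Seneta, E. (2022). Tail asymptotics for the bivariate skew normal in the general case. arXiv preprint, October 2022.
\item Heilman, S. and Tarter, A. (2021). Three candidate plurality is stablest for small correlations. \emph{Forum Math. Sigma} 9, e65.
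\item Ledford, A.W. and Tawn, J.A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.
\item Lin, M. and Sinnamon, G. (2012). The generalized Wielandt inequality in inner product spaces. \emph{Eurasian Math. J.} 3, 72--85.
\item Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 359--412.
\item Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. \emph{J. Eur. Math. Soc.} 17, 433--482.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} 11, 195--210.
\end{list}

\end{document}
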